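# Minimax estimation for an additive growth curve model with orthogonal design matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk for the regression coefficients of the normal additive growth curve model with orthogonal design matrices is studied, with unknown covariance and arbitrary profile spaces. The two-stage generalized least-squares estimator is shown to be minimax if and only if all profile spaces have the same dimension. For nested profiles, such as polynomials of different degrees, an explicit minimax estimator is derived, and no other profiles of the same dimensions have a smaller minimax risk. These are finite-sample results. For arbitrary profiles, the minimax gain of order $n^{-2}$ is identified as the bottom of the spectrum of a degenerate Schrödinger operator on the cone of covariance matrices. A necessary and sufficient condition is given for this gain to equal its nested value whatever the numbers of groups. In an example that violates the condition, equality holds for up to 16 auxiliary groups and fails from 17 on.

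*Keywords:* equivariance; growth curve model; minimax risk; second-order minimaxity; two-stage generalized least squares

## 1. Introduction

Repeated measurements are often described by the growth curve model of Potthoff and Roy [18], in which all mean curves lie in one known linear space. Different treatments may, however, call for different spaces. Hu, Yan and You [7] therefore considered the model

$$Y=\sum_{i=1}^kX_i\Theta_iZ_i'+\mathcal E,\qquad X_i'X_j=0\quad(i\ne j).\tag{1}$$

Here $X_i$ is $n\times m_i$ and $Z_i$ is $p\times q_i$, both of full column rank, with $1\le q_i<p$. We take the rows of $\mathcal E$ to be independent $\mathcal N_p(0,\Sigma)$ vectors with $\Sigma$ unknown. The $i$th term is called a block, and $L_i=\mathscr C(Z_i)$ is its profile space. Put

$$d_i=p-q_i,\qquad r=n-\sum_im_i,\qquad S=Y'\Big(I-\sum_iP_{X_i}\Big)Y,$$

and assume $r\ge p+1$. The two-stage estimator of [7] is the case $K=S^{-1}$ of

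$$\widehat\Theta_i(K)=(X_i'X_i)^{-1}X_i'YKZ_i(Z_i'KZ_i)^{-1}.\tag{2}$$

To see what this estimator leaves out, suppose that control animals grow linearly and treated animals grow quadratically. The departure of the control means from a straight line is pure noise. It carries information about $\Sigma$ that is absent from $S$ and might help in fitting the treated animals. Can such information lower the maximum risk? If it can, does the minimax risk depend on the forms of the profiles, or only on their dimensions?

We fix a non-empty set $J\subseteq\{1,\dots,k\}$ of blocks of interest and use the loss

$$\sum_{i\in J}\operatorname{tr}\{X_i'X_i(\widehat\Theta_i-\Theta_i)Z_i'\Sigma^{-1}Z_i(\widehat\Theta_i-\Theta_i)'\}.\tag{3}$$

When $J$ contains all blocks, this is the squared norm that defines generalized least squares in [7]. Let $R^*$ be the minimax risk over all estimators, the supremum being taken over all $\Theta_1,\dots,\Theta_k$ and $\Sigma$.

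For $k=1$, the two-stage estimator is the maximum likelihood estimator [11], and its covariance is classical [6]. Kariya [9] derived the best equivariant estimator in that model, and shrinkage estimators were developed in [10, 13, 21]. For nested spaces, explicit maximum likelihood estimators are known [1, 4]. For general sums of profiles, an iterative method was given in [22]. We know of no determination of the minimax risk when the profile spaces differ. Unless they are nested, the linear symmetries of the model are not transitive on the covariances, so invariance alone does not decide the question.

Several of our tools are borrowed. The use of the triangular group goes back to Kiefer [12] and James and Stein [8]. The connection between second-order minimax risk and principal eigenvalues is due to Levit [15, 16] and Bickel [2]; see [14] for nuisance parameters and [20] for a recent application. Our second-order lower bound is of van Trees type [5]. In the present problem the operator acts on the non-compact space of nuisance parameters, and its potential comes from the lack of fit of the other blocks.

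Section 2 solves the nested problem and shows that it is the easiest one. Section 3 decides when the two-stage estimator is minimax. The second-order minimax risk is found in Section 4, and its dependence on the profiles is examined in Section 5. Section 6 contains an example and Section 7 some closing remarks.

We write $\mathcal P$ for the cone of positive definite $p\times p$ matrices, $P_X$ for the orthogonal projection onto the column space $\mathscr C(X)$, and $\|\cdot\|$ for the operator norm. For vectors, $|x|_\Sigma^2=x'\Sigma^{-1}x$. For square matrices, $|A|_\Sigma^2=\operatorname{tr}(\Sigma^{-1}A\Sigma A')$. Let

$$P_i=P_i(\Sigma)=Z_i(Z_i'\Sigma^{-1}Z_i)^{-1}Z_i'\Sigma^{-1},\qquad Q_i=I-P_i.$$

The columns of $N_i$ form a basis of $L_i^\perp$. For a subspace $F$, put $[A]_F=N(N'AN)^{-1}N'$, where the columns of $N$ form a basis of $F^\perp$, and put $[A]_{\mathbb R^p}=0$.

## 2. A minimax estimator for nested profiles

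Let $x_a$, $a\in\mathcal A_i$, be the transposed rows of $(X_i'X_i)^{-1/2}X_i'Y$. These vectors and $S$ are independent and jointly sufficient, with

$$x_a\sim\mathcal N_p(\xi_a,\Sigma),\quad \xi_a\in L_i,\qquad S\sim W_p(r,\Sigma).$$

The loss is $\sum_{i\in J}\sum_{a\in\mathcal A_i}|\hat\xi_a-\xi_a|_\Sigma^2$, where $\hat\xi_a\in L_i$. By convexity, we need only consider non-randomized functions of the sufficient statistic. A common linear transformation of the $L_i$ does not change $R^*$. The *residual data* $\mathcal R$ consist of $S$ and all $N_j'x_b$, $b\in\mathcal A_j$, $1\le j\le k$.

When a row $a\in\mathcal A_i$ is fixed, we write $q=q_i$, $d=d_i$, and use coordinates $x_a=(u,w)$ in which $L_i=\{w=0\}$. Put

$$\Gamma=\Sigma_{ww},\qquad B=\Sigma_{uw}\Gamma^{-1},\qquad \Omega=\Sigma_{uu}-B\Gamma B',$$

and let $S_w,\widehat B,S_u$ be the same functions of $S$. Then $S_w\sim W_d(r,\Gamma)$ and $\widehat B\mid S_w\sim\mathcal N(B,\Omega\otimes S_w^{-1})$, while $S_u\sim W_q(r-d,\Omega)$ is independent of $(S_w,\widehat B)$.

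The estimators that are equivariant under translations of the means have the form

$$\hat\xi_a=P_i(S)x_a+\delta_a(\mathcal R),\qquad \delta_a\in L_i.\tag{4}$$

Since $u-Bw$ is independent of $\mathcal R$, row $a$ contributes

$$q+\mathrm E|(\widehat B-B)w-\delta_a|_\Omega^2\tag{5}$$

to the risk. Taking $\delta_a=0$ shows that the two-stage estimator has the constant risk

$$R_0=\sum_{i\in J}m_iq_i\frac{r-1}{r-d_i-1}.$$

The following lemma collects the general decision theory that we need. Its proof is in the Appendix.

**Lemma 2.1.**

(a) *Some minimax estimator has the form (4). If $L_i=\operatorname{span}(e_1,\dots,e_{q_i})$ for every $i$, it may also be taken equivariant under the upper triangular matrices with positive diagonal.*

(b) *$R^*$ is a lower semicontinuous function of $(L_1,\dots,L_k)$ for fixed dimensions.*

(c) *Suppose that for each finitely supported prior there is an estimator with finite risk function and average risk at most $c$. Then $R^*\le c$.*

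Call the profiles *nested* if there are subspaces $F_0\subset F_1\subset\dots\subset F_p$ with $\dim F_l=l$ and $L_i=F_{q_i}$. For polynomial profiles, $F_l$ corresponds to the polynomials of degree less than $l$. In the nested case, define

$$S_l=S+\sum_{j:q_j<l}Y'P_{X_j}Y,\qquad f_l=r-p+l+\sum_{j:q_j<l}m_j,$$

$$\widehat K=\sum_{l=1}^p\Big\{f_l\big([S_l]_{F_{l-1}}-[S_l]_{F_l}\big)+[S_l]_{F_l}\Big\}.\tag{6}$$

**Theorem 2.2.**

(a) *For nested profiles, the estimators $\widehat\Theta_i(\widehat K)$ are minimax. Their risk is a constant $R^\flat$ that depends only on $r,p,J$ and the $m_i,q_i$.*

(b) *For arbitrary profiles of the same dimensions, $R^\flat\le R^*\le R_0$.*

(c) *If $q_i=\min_jq_j$ for all $i\in J$, then $R^\flat=R_0$.*

**Proof.** (a) Take $F_l=\operatorname{span}(e_1,\dots,e_l)$. The triangular matrices and translations of Lemma 2.1(a) generate a group that acts simply transitively on the parameter space. The sample space is the product of this group and a cross-section. In this situation equivariant rules have constant risk, and the formal Bayes rule for right Haar measure is the best of them [3, Chapter 6]. By Lemma 2.1(a), that rule is minimax.

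Let $\beta_l$ and $\sigma_l^2$ be the coefficient vector and the residual variance in the regression of coordinate $l$ on the later coordinates. With $t_l=(0,\dots,0,1,-\beta_l')'$, we have $\Sigma^{-1}=\sum_lt_lt_l'/\sigma_l^2$. Right Haar measure is $\prod_ad\xi_a\prod_ld\beta_l\,d\sigma_l/\sigma_l$. Integrating out the means leaves a likelihood proportional to

$$\prod_l\sigma_l^{-(f_l+p-l)}\exp\{-t_l'S_lt_l/(2\sigma_l^2)\}.$$

Let $\hat t_l$ minimize $t_l'S_lt_l$, and let $s_l$ be the minimum. In the posterior, $s_l/\sigma_l^2\sim\chi^2_{f_l}$ and $t_l\mid\sigma_l\sim\mathcal N(\hat t_l,\sigma_l^2[S_l]_{F_l})$. Since

$$\hat t_l\hat t_l'/s_l=[S_l]_{F_{l-1}}-[S_l]_{F_l},$$

the posterior mean of $\Sigma^{-1}$ is $\widehat K$.

Given $\Sigma$, the posterior loss of $\hat\xi_a\in L_i$ is $q_i+|x_a-\hat\xi_a|_\Sigma^2-|Q_ix_a|_\Sigma^2$. The Bayes rule therefore minimizes $z'\widehat Kz$ over $z=x_a-\hat\xi_a\in x_a+L_i$. This gives (2) with $K=\widehat K$.

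(b) In a generic basis, every $L_i$ is the graph of a matrix $(c_{\beta\alpha})_{\alpha\le q_i<\beta}$ over the first $q_i$ coordinates. The transformation $\operatorname{diag}(1,t,\dots,t^{p-1})$ leaves $R^*$ unchanged and replaces $c_{\beta\alpha}$ by $t^{\beta-\alpha}c_{\beta\alpha}$. As $t\to0$, the spaces tend to nested ones. Now apply Lemma 2.1(b).

(c) Let $q=\min_jq_j$. Then $S_l=S$ for $l\le q$. Hence $z'\widehat Kz$ is a positive combination of the $(\hat t_l'z)^2$, $l\le q$, plus a function of $z$ modulo $F_q$. Its minimizer on $x_a+F_q$ solves $\hat t_l'z=0$ for $l\le q$. The minimizer of $z'S^{-1}z$ solves the same equations. ∎

## 3. Minimaxity of the two-stage estimator

**Theorem 3.1.** *For arbitrary profile spaces, the two-stage estimator is minimax if and only if $q_i=\min_jq_j$ for every $i\in J$. In particular, it is minimax for the whole mean if and only if $q_1=\dots=q_k$.*

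Sufficiency follows from Theorem 2.2(b) and (c). For necessity we construct a uniform improvement, by exchanging one degree of freedom of $S$ for a residual of a smaller block. Suppose $q_j<q_i$, and fix $b\in\mathcal A_j$. For $a\in\mathcal A_i$, put

$$h=|Q_i(S)x_a|_S^2,\qquad z=h^{-1/2}Q_i(S)x_a,\qquad D=P_i(S)S,$$

$$T=S-zz'+x_bx_b',\qquad C=[T]_{L_j},$$

and define

$$\tilde\xi_a=P_i(S)x_a+\varepsilon h^{1/2}\frac{DCz}{(1+z'Cz)^{1/2}}.\tag{7}$$

The next lemma completes the proof of Theorem 3.1.

**Lemma 3.2.** *There are $\varepsilon,c>0$, depending only on $r,p,q_i$, such that (7) is unbiased and its risk is smaller than that of $P_i(S)x_a$ by at least $c$ at every parameter value.*

**Proof.** The matrix $C$ involves $x_b$ only through $N_j'x_b$, so (7) has the form (4). The construction commutes with linear changes of coordinates. We may thus assume that the means vanish, that $\Sigma=I$ and that $L_i=\{w=0\}$, with $L_j$ in an arbitrary position. Then

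$$h=w'S_w^{-1}w,\qquad D=\operatorname{diag}(S_u,0),\qquad z=(\zeta,h^{-1/2}w),\quad \zeta=h^{-1/2}\widehat Bw.$$

Let $\Pi=S_w-ww'/h$ and $W=(\widehat B',I)'\Pi$. From $\Pi S_w^{-1}\Pi=\Pi$ we obtain

$$T=D+WS_w^{-1}W'+x_bx_b'.$$

Also $w'S_w^{-1}\Pi=0$. Conditionally on $(S_w,w,S_u,W,x_b)$, therefore, $\zeta\sim\mathcal N_q(0,I)$, while $h,D,T,C$ are fixed. Since $S-zz'$ is non-negative definite of rank $p-1$, the matrix $T$ is positive definite almost surely.

Write $\Phi=(1+z'Cz)^{1/2}$ and $g=DCz/\Phi$, regarded as a vector in $\mathbb R^q$. By (5) and Stein's identity [19], the change in risk is

$$\mathrm E\,h\{-2\varepsilon\operatorname{div}_\zeta g+\varepsilon^2|g|^2\}.$$

From $D\le T$ and $CTC=C$ we get $|g|^2\le\|D\|\,z'Cz/\Phi^2\le\operatorname{tr}S_u$. Hence

$$\mathrm E\,h|g|^2\le c_2:=\frac{qd(r-d)}{r-d-1}.$$

Next, $z'CDCz\le\operatorname{tr}(DC)\,z'Cz$, so

$$\operatorname{div}_\zeta g=\frac{\operatorname{tr}(DC)}{\Phi}-\frac{z'CDCz}{\Phi^3}\ge\frac{\operatorname{tr}(DC)}{\Phi^3}.$$

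We have $Q_j/\|T\|\le C\le T^{-1}$ and $\operatorname{tr}(P_iQ_j)\ge q_i-q_j\ge1$. Consequently,

$$\mathrm E\,h\operatorname{div}_\zeta g\ge c_1:=\mathrm E\frac{h}{\|S_u^{-1}\|\,\|T\|\,(1+z'T^{-1}z)^{3/2}}>0.$$

The constant $c_1$ is at most $\mathrm Eh$ and does not involve $L_j$. Take $\varepsilon=c_1/c_2$ and $c=c_1^2/c_2$. Finally, the correction in (7) is integrable and odd in $w$, which gives unbiasedness. ∎

For polynomials of different degrees, Theorems 2.2 and 3.1 show that replacing $S^{-1}$ by (6) lowers the risk for the whole mean by the same positive amount at every parameter value.

## 4. Second-order minimax risk

We now let $r\to\infty$, with the profiles and the $m_i$ fixed.

Let $\mathcal U_i$ be the space of $p\times p$ matrices $A$ with $\mathscr C(A)\subseteq L_i$ and $AL_i=0$. In the coordinates $(u,w)$ we identify $A$ with its upper right $q_i\times d_i$ block. The map $\Sigma\mapsto(I+A)\Sigma(I+A)'$ replaces $B$ by $B+A$ and fixes $\Omega$ and $\Gamma$. It preserves the invariant measure

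$$d\nu=(\det\Sigma)^{-(p+1)/2}d\Sigma.$$

For $\psi:\mathcal P\to\mathbb R$ and $v:\mathcal P\to\mathcal U_i$, put

$$\nabla_i\psi=\Omega\,\frac{\partial\psi}{\partial B}\,\Gamma^{-1},\qquad \operatorname{div}_iv=\sum_{\alpha,\beta}\frac{\partial v_{\alpha\beta}}{\partial B_{\alpha\beta}}.$$

These are the gradient for the norm $|\cdot|_\Sigma$ and the divergence along this action, so they do not depend on the coordinates. The norm of a field is always taken at the point where the field is evaluated.

Applying $\nabla_i$ to the log likelihood of the residuals $N_j'x_b$ gives

$$\Xi_i(\Sigma)=\sum_{j\ne i}\sum_{b\in\mathcal A_j}P_iQ_j(x_bx_b'\Sigma^{-1}-I)Q_jQ_i.$$

At the true $\Sigma$, the information identity and the formula for normal fourth moments yield

$$\mathrm E\,\Xi_i=0,\qquad -\mathrm E\operatorname{div}_i\Xi_i=\mathrm E|\Xi_i|^2=V_i:=\sum_jm_jG_{ij},\tag{8}$$

where

$$G_{ij}(\Sigma)=\operatorname{tr}(P_iQ_j)\operatorname{tr}(Q_iQ_j)+|P_iQ_jQ_i|^2\ge0.$$

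Define

$$\lambda=\inf_\psi\sum_{i\in J}m_i\int\big(4|\nabla_i\psi|^2+V_i\psi^2\big)\,d\nu,\tag{9}$$

where $\psi$ ranges over the compactly supported Lipschitz functions on $\mathcal P$ with $\int\psi^2d\nu=1$. Thus $\lambda$ is the bottom of the spectrum of $\sum_{i\in J}m_i(-4\operatorname{div}_i\nabla_i+V_i)$.

Call a smooth field $v$ *regular* if the derivatives of orders $0,1,2$ of $\Lambda\mapsto g^{-1}v(g\Lambda g')g$ at $\Lambda=I$ are bounded uniformly over non-singular $g$. For example, $P_iQ_jQ_i$ is regular, because Grassmann manifolds are compact. With $\widehat\Sigma=S/r$ and regular fields $v_i:\mathcal P\to\mathcal U_i$, consider

$$\hat\xi_a=\big\{P_i(S)-r^{-1}\Xi_i(\widehat\Sigma)-r^{-1}v_i(\widehat\Sigma)\big\}x_a,\qquad a\in\mathcal A_i.\tag{10}$$

**Lemma 4.1.** *The risk of (10) is*

$$R_0-r^{-2}\sum_{i\in J}m_i\big(V_i-2\operatorname{div}_iv_i-|v_i|^2\big)(\Sigma)+O(r^{-5/2}).$$

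*The remainder is uniform over all parameter values and over all fields with a given regularity bound.*

The proof is in the Appendix.

**Theorem 4.2.** *For arbitrary profile spaces,*

$$R^*=R_0-\lambda r^{-2}+o(r^{-2}).$$

*Moreover, if $r>d_i+3$ for all $i\in J$, then*

$$R^*\ge R_0-\lambda\max_{i\in J}\gamma_i,\qquad \gamma_i=\frac{r-1}{(r-d_i)(r-d_i-1)(r-d_i-3)}.\tag{11}$$

**Proof.** *Lower bound.* Take a minimax estimator of the form (4), and give $\Sigma$ the prior $\psi^2d\nu$. Fix $a\in\mathcal A_i$ and put $H=\Xi_i+2\nabla_i\psi/\psi$. Applying $\nabla_i$ to the joint log density of $(\Sigma,\mathcal R)$ gives

$$(\widehat B-B)S_w\Gamma^{-1}+H.$$

Integration over $B$ shows that this has conditional mean zero given $(\mathcal R,\Omega,\Gamma)$. By (5), the average risk of row $a$ minus its two-stage risk is therefore

$$\mathrm E\big\{|\delta_a|_\Omega^2+2\delta_a'\Omega^{-1}H\Gamma S_w^{-1}w\big\}\ge-\mathrm E|H\Gamma S_w^{-1}w|_\Omega^2=-\gamma_i\mathrm E|H|^2.$$

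The last step uses the independence of $H$, $S_w$ and $w$ given $\Sigma$, and the moment $\mathrm ES_w^{-2}=\gamma_iI$ for $\Gamma=I$ [17]. All the vectors involved are square integrable. By (8),

$$\mathrm E|H|^2=\int(V_i\psi^2+4|\nabla_i\psi|^2)\,d\nu.$$

Summing over the rows and taking the infimum over $\psi$ proves (11).

*Upper bound.* Fix $\varepsilon>0$. Let $\chi(\Sigma,\Lambda)\ge0$ be a smooth function of $\operatorname{tr}(\Sigma^{-1}\Lambda+\Lambda^{-1}\Sigma)$ with $\int\chi^4(\Sigma,\Lambda)\,d\nu(\Lambda)=1$. Choose its support so close to the diagonal that, on the support,

$$|A|_\Sigma^2\le(1+\varepsilon)|A|_\Lambda^2\ \text{ for all }A,\qquad |V_i(\Sigma)-V_i(\Lambda)|\le\varepsilon.$$

The second requirement can be met uniformly, by transforming $\Sigma$ to $I$ and using compactness of the Grassmann manifolds.

Let $\pi$ be the law of $\Sigma$ under a finitely supported prior. Put

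$$f(\Lambda)=\int\chi^4(\Sigma,\Lambda)\,d\pi(\Sigma),\qquad s_i=\nabla_if/f,$$

with $s_i=0$ where $f=0$. Jensen's inequality and invariance give

$$\int|s_i|^4f\,d\nu\le4^4\sup_\Sigma\int|\nabla_i\chi(\Sigma,\cdot)|^4d\nu<\infty.$$

So there is an $M$, independent of $\pi$, such that $\tilde s_i=s_i1\{|s_i|\le M\}$ satisfies

$$E_i:=\int|\tilde s_i|^2f\,d\nu\ge\int|s_i|^2f\,d\nu-\varepsilon.$$

Define

$$v_i(\Sigma)=\frac1{1+\varepsilon}\int\chi^4(\Sigma,\Lambda)\,\tilde s_i(\Lambda)\,d\nu(\Lambda)\in\mathcal U_i.$$

By invariance of $\chi$ and $\nu$, these fields are regular with a bound independent of $\pi$.

For fixed $A\in\mathcal U_i$, invariance also shows that the derivatives of $\chi$ along $A$ in its two arguments are opposite. This fact and Jensen's inequality give, respectively,

$$\int\operatorname{div}_iv_i\,d\pi=-\frac{E_i}{1+\varepsilon},\qquad \int|v_i|^2d\pi\le\frac{E_i}{1+\varepsilon}.$$

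It follows that

$$\int\big(V_i-2\operatorname{div}_iv_i-|v_i|^2\big)d\pi\ge\frac1{1+\varepsilon}\int(V_i+|s_i|^2)f\,d\nu-2\varepsilon.$$

The function $\sqrt f$ is the Euclidean norm of finitely many smooth, compactly supported functions, so it is allowed in (9). By Lemma 4.1, the average risk of (10) is at most

$$R_0-r^{-2}\Big(\frac\lambda{1+\varepsilon}-2\varepsilon\sum_im_i\Big)+O(r^{-5/2}),$$

uniformly in $\pi$. Apply Lemma 2.1(c), let $r\to\infty$, and then let $\varepsilon\to0$. ∎

## 5. Dependence on the profile forms

Call an estimator *second-order minimax* if its maximum risk is $R^*+o(r^{-2})$. Put

$$\lambda^\flat=\sum_{i\in J}\ \sum_{j:q_j<q_i}m_im_j(q_i-q_j)(p-q_i).$$

Let $\omega_j=2$ for $j\in J$ and $\omega_j=1$ otherwise. The relevant condition on the profiles is the following.

**Condition C.** Whenever $i\in J$, $q_j<q_i$ and $L_j\not\subseteq L_i$,

$$q_i-q_j\le\omega_j\{p-\dim(L_i+L_j)\}.$$

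It holds for nested profiles. It also holds for all profiles when $p\ge2\max_iq_i$.

**Theorem 5.1.**

(a) *$R^\flat=R_0-\lambda^\flat r^{-2}+o(r^{-2})$, and $\lambda\le\lambda^\flat$ for all profiles.*

(b) *Given the profile spaces, $\lambda=\lambda^\flat$ for all $m_1,\dots,m_k$ if and only if Condition C holds. In that case (10) with $v_i=0$ is second-order minimax.*

(c) *If $\sum_{j:q_j<q_i}m_j\le4d_i$ for every $i\in J$, then $\lambda=\lambda^\flat$ for all profiles. In that case (10) is second-order minimax with*

$$v_i=-\frac12\sum_{j:q_j<q_i}m_jP_iQ_jQ_i.$$

**Proof.** For a pair with $q_j\le q_i$, write

$$\Delta=q_i-q_j,\qquad\tau=\operatorname{tr}(P_jQ_i),\qquad\kappa=\tau-\operatorname{tr}\{(P_jQ_i)^2\}.$$

Then $\operatorname{tr}(P_iQ_j)=\Delta+\tau$, $\operatorname{tr}(Q_iQ_j)=d_i-\tau$ and $|P_iQ_jQ_i|^2=|P_jQ_iQ_j|^2=\kappa$. Thus

$$G_{ij}=(\Delta+\tau)(d_i-\tau)+\kappa,\qquad G_{ji}=\tau(d_i-\tau)+\kappa.\tag{12}$$

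Furthermore,

$$0\le\kappa\le\tau\le\operatorname{rank}(Q_iP_j)=\dim(L_i+L_j)-q_i.\tag{13}$$

(a) For nested profiles, $\tau=0$ and $\sum_{i\in J}m_iV_i\equiv\lambda^\flat$. We show that the gradient term in (9) can be made arbitrarily small.

Take $L_i=\operatorname{span}(e_1,\dots,e_{q_i})$ and write $\Sigma=U\operatorname{diag}(\sigma_l^2)U'$, with $U$ unit upper triangular. In these coordinates $\nu$ is a product measure, and

$$|\nabla_i\psi|^2=\sum_{\alpha\le q_i<\beta}\frac{\sigma_\alpha^2}{\sigma_\beta^2}(\partial_{\alpha\beta}\psi)^2,$$

where $\partial_{\alpha\beta}$ differentiates along $U(I+te_\alpha e_\beta')$. Take $\psi=\psi_1(U)\psi_2(\sigma)$, with $\psi_1$ fixed and $\psi_2$ supported where all ratios $\sigma_\alpha/\sigma_\beta$, $\alpha<\beta$, are small. This gives $\lambda=\lambda^\flat$ for nested profiles. Theorems 4.2 and 2.2(b) now give (a).

(b) Let $i\in J$ and $q_j<q_i$. By (12), the coefficient of $m_im_j$ in the potential $\sum_{l\in J}m_lV_l$ is

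$$\Delta d_i+\tau\{\omega_j(d_i-\tau)-\Delta\}+\omega_j\kappa.\tag{14}$$

Under Condition C, this is at least $\Delta d_i$ by (13). All other coefficients are non-negative, so the potential is at least $\lambda^\flat$. Part (a), Lemma 4.1 and Theorem 4.2 give sufficiency and the claim about (10).

Suppose that the pair $i,j$ violates Condition C. Choose a basis in which both $L_i$ and $L_j$ are coordinate subspaces. At $\Sigma=I$ we have $\kappa=0$ and $\tau=\dim(L_i+L_j)-q_i\ge1$, so (14) is at most $\Delta d_i-1$. Fix a $\psi$ supported where (14) is at most $\Delta d_i-\frac12$. Take $m_i=m_j=M$ and all other $m_l=1$. Then

$$\lambda\le M^2(\Delta d_i-\tfrac12)+O(M),\qquad \lambda^\flat\ge M^2\Delta d_i.$$

Hence $\lambda<\lambda^\flat$ for large $M$.

(c) The field $P_iQ_jQ_i$ is obtained by applying $\nabla_i$ to $\frac12\log\det(N_j'\Sigma N_j)$. At $\Sigma=I$, the second derivative of this function along $A\in\mathcal U_i$ is

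$$\operatorname{tr}(Q_jAA')-\tfrac12|Q_j(A+A')Q_j|^2.$$

Summing over $A=e_\alpha e_\beta'$, $\alpha\le q_i<\beta$, gives

$$\operatorname{div}_i(P_iQ_jQ_i)=d_i(\Delta+\tau)-G_{ij}.$$

In the following sums, $j$ ranges over the blocks with $q_j<q_i$, and $\Delta,\tau,\kappa$ depend on $j$. By the Cauchy–Schwarz inequality and (13),

$$|v_i|^2\le\tfrac14\Big(\sum m_j\Big)\sum m_j\kappa\le d_i\sum m_j\tau.$$

Therefore $V_i-2\operatorname{div}_iv_i-|v_i|^2\ge d_i\sum m_j\Delta$. Lemma 4.1, Theorem 4.2 and part (a) finish the proof. ∎

Under stronger assumptions on the dimensions, the minimax risk itself is eventually independent of the profile forms.

**Theorem 5.2.** *Let $J=\{1,\dots,k\}$ and $p>2\max_iq_i$. Suppose that the distinct values among the $q_i$ are consecutive integers. There is an $r_0$, depending only on $p$ and the $m_i,q_i$, such that $R^*=R^\flat$ for all $r\ge r_0$ and all profile spaces of these dimensions.*

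The proof is in the Appendix.

## 6. An example

Take three time points $-1,0,1$. Let the $m_1$ groups of the first block have mean curves proportional to $t^2$, and let the $m_2$ groups of the second block have arbitrary straight lines. Suppose that only the straight lines are of interest, so that $J=\{2\}$. Then $\lambda^\flat=m_1m_2$, and Condition C fails. We show that

$$\lambda=\lambda^\flat\quad\text{if and only if}\quad m_1\le16.\tag{15}$$

Choose coordinates with $L_2=\operatorname{span}(e_1,e_2)$ and $L_1=\operatorname{span}(e_3)$. For fixed $\Omega$ and $\Gamma$, the vector $y=\Omega^{-1/2}B\Gamma^{1/2}\in\mathbb R^2$ gives orthonormal coordinates for $\nabla_2$. We have $\tau=(1+|y|^2)^{-1}$ and $\kappa=\tau(1-\tau)$, so $G_{21}=1+\tau-2\tau^2$ by (12). The measure $\nu$ is the product of $dy$ and a measure in $(\Omega,\Gamma)$. Hence

$$\frac{\lambda-\lambda^\flat}{m_2}=\inf_{\int\varphi^2=1}\int_{\mathbb R^2}\big\{4|\nabla\varphi|^2+m_1(\tau-2\tau^2)\varphi^2\big\}\,dy.$$

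Direct differentiation gives $\nabla^2\tau=4\tau(\tau-2\tau^2)$. For $m_1=16$, the integral therefore equals $4\int\tau^2|\nabla(\varphi/\tau)|^2dy\ge0$. It is affine in $m_1$ and non-negative at $m_1=0$, so it is non-negative for all $m_1\le16$. Theorem 5.1(a) then gives $\lambda=\lambda^\flat$.

For $m_1>16$, use cut-off versions of $\varphi\propto\tau$. Since $\int\tau^l\,dy=\pi/(l-1)$, the infimum is at most

$$(m_1-16)\Big(\frac12-\frac23\Big)=-\frac{m_1-16}{6}.$$

This proves (15). With 17 or more auxiliary groups and large $n$, the straight lines are thus strictly harder to estimate than they would be if the auxiliary curves were constants.

## 7. Concluding remarks

Whether the two-stage estimator is minimax is decided by the dimensions of the profile spaces alone. For the whole mean, it fails to be minimax exactly when the dimensions differ, which is the case that motivates the additive model. For polynomial profiles, changing the first-stage weight matrix to (6) restores minimaxity. The gain is of order $r^{-2}$, against a cost of order $r^{-1}$ for not knowing $\Sigma$, so it is small when there are few groups.

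All results assume normal errors. For non-nested profiles we have found the exact value of $R^*$ only in the cases covered by Theorems 2.2(c) and 5.2. Elsewhere we have finite-sample bounds and the second-order expansion. We do not know whether Theorem 5.2 holds without the assumption of consecutive dimensions.

## Appendix

**Proof of Lemma 2.1.** Let $\mathcal H$ be the $L^2$ space of vector-valued functions of the data under the parameter $\theta_0=(0,I)$. The risk at $\theta_0$ is the squared norm in $\mathcal H$.

The densities are positive and jointly continuous in the data and the parameter. Consequently, if $\delta_t\to\delta$ weakly in $\mathcal H$ and $\theta_t\to\theta$, then

$$R(\theta,\delta)\le\liminf R(\theta_t,\delta_t).\tag{16}$$

To see this, restrict the risk integral to a compact set of data. There, replacing $\theta_t$ by $\theta$ has a vanishing effect, and the integral is convex and continuous in $\delta$. Then exhaust the sample space by compact sets.

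It follows that, for any set of parameters containing $\theta_0$, the estimators with risk at most $c$ on that set form a convex, weakly compact set. In particular, the minimax estimators form a non-empty set of this kind.

(a) Both groups in question are solvable and act affinely on the set of minimax estimators. On this compact set, the weak topology agrees with the topology of integration against continuous functions of compact support. So every group element acts continuously. The Markov–Kakutani theorem, applied successively along the derived series, gives a fixed point. The sample space is the product of the group and a cross-section; for the triangular group this follows from the Cholesky decomposition of $S$. By Fubini's theorem, the fixed point agrees almost everywhere with an equivariant estimator.

(b) Along a convergent sequence of profile spaces, pass to a subsequence on which $R^*$ tends to its lower limit and minimax estimators converge weakly. The limit estimator takes values in the limit spaces. Every parameter of the limit model is a limit of parameters of the approximating models. Apply (16).

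(c) Fix $\varepsilon>0$ and a finite parameter set $F$ containing $\theta_0$. The vectors in $\mathbb R^F$ that dominate some risk vector form a convex set. If this set missed $(-\infty,c+\varepsilon)^F$, a separating hyperplane would give a prior contradicting the hypothesis. So some estimator has risk at most $c+\varepsilon$ on $F$. The finite intersection property completes the proof. ∎

**Proof of Lemma 4.1.** Transform so that the means vanish, $\Sigma=I$ and $L_i=\{w=0\}$. This preserves the regularity bound. Put $A(\Lambda)=\Xi_i(\Lambda)+v_i(\Lambda)$ and $\widehat A=A(\widehat\Sigma)$.

Apply the definition of regularity with $g=\Lambda^{1/2}$. It shows that $A$ and its first two derivatives at $\Lambda$ are bounded by a fixed polynomial in $\|\Lambda\|$, $\|\Lambda^{-1}\|$ and the $|x_b|$. For large $r$, the moments of any fixed order of $\|\widehat\Sigma^{-1}\|$ and $r^{1/2}\|\widehat\Sigma-I\|$ are bounded. So $\widehat A$ and its first derivatives differ from their values at $\Lambda=I$ by $O(r^{-1/2})$ in $L^2$. Likewise, $rS_w^{-1}=I+O(r^{-1/2})$ in $L^2$.

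The matrix $\widehat A$ does not involve $x_a$. By (5) and Stein's identity for $\widehat B$ given $S_w$, the change in the risk of row $a$, multiplied by $r^2$, is

$$\mathrm E\Big\{2\sum_{\alpha,\beta,\gamma}(rS_w^{-1})_{\beta\gamma}\frac{\partial\widehat A_{\alpha\beta}}{\partial\widehat B_{\alpha\gamma}}+|\widehat A|_I^2\Big\}=\mathrm E\big\{2\operatorname{div}_iA+|A|^2\big\}(I)+O(r^{-1/2}).\tag{17}$$

By (8), the expectation on the right is $-V_i+2\operatorname{div}_iv_i+|v_i|^2$. ∎

**Proof of Theorem 5.2.** Order the blocks so that $q_1\ge\dots\ge q_k$. Let $\mathcal C$ be the compact manifold of all tuples $L=(L_1,\dots,L_k)$ of these dimensions, with an orthogonally invariant Riemannian metric. The nested tuples form a single orbit $\mathcal N$ of the orthogonal group. Let $V(L)$ be the value of $\sum_im_iV_i$ at $\Sigma=I$.

*Step 1: the potential.* For $L$ near $\mathcal N$, project $L_2$ orthogonally into $L_1$, then $L_3$ into the new $L_2$, and so on. This defines a smooth, orthogonally equivariant retraction $\varrho$ onto $\mathcal N$. It moves $L$ by $O(\sum_i\|Q_iP_{i+1}\|)$.

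By (12), formula (14) with $\omega_j=2$ holds for every pair $i<j$, including pairs with $\Delta=0$. Since $\tau\le q_j$ and $p>2q_i$, it is at least $\Delta d_i+2\tau$. Hence there is a $c_0>0$ such that

$$V(L)\ge\lambda^\flat+c_0\operatorname{dist}(L,\mathcal N)^2\quad\text{on }\mathcal C,\qquad V=\lambda^\flat\quad\text{on }\mathcal N.\tag{18}$$

*Step 2: the nested estimator.* Let $L\in\mathcal N$. We first check that the estimator of Theorem 2.2 does not depend on the choice of the $F_l$. The spaces $F_l$ with $q_k\le l\le q_1$ are among the $L_i$, by assumption. The terms of (6) with $l>q_1$ do not affect the estimator. The terms with $l\le q_k$ contribute $q_kz'[S]_{L_k}z$ to $z'\widehat Kz$, together with a non-negative form that vanishes exactly when $P_k(S)z=0$. The remaining terms depend only on $z$ modulo $L_k$. The minimizer is therefore determined by $L$ and the data.

Put $s=1/r$, and first let $S=rI$. Use orthonormal coordinates adapted to the $F_l$, and put $y_b=Q_jx_b$ for $b\in\mathcal A_j$. By (6), $\widehat K$ is rational in $(s,y)$ and equals $I$ at $s=0$. For $\alpha<\beta$,

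$$\widehat K_{\alpha\beta}=-s\sum_by_{b\alpha}y_{b\beta}+O(s^2).$$

So the estimator $u+\widehat K_{uu}^{-1}\widehat K_{uw}w$ of row $a\in\mathcal A_i$ can be written as

$$\big\{P_i-s\,\Xi_i-s^2\Upsilon_i(s,L,x)\big\}x_a.\tag{19}$$

Here $\Upsilon_i\in\mathcal U_i$ depends on $x$ only through the $y_b$ of the other blocks.

For $0\le s\le1/(2p)$, the blocks of $sS_l$ that are inverted have determinant at least one. Also $\det\widehat K_{uu}\ge\prod_{l\le q_i}(f_l/s_l)$, which is bounded below by a constant times a negative power of $1+|y|$. Thus $\Upsilon_i$ is smooth in $(s,L,x)$, and each of its derivatives is polynomially bounded in $x$.

*Step 3: extension.* Let $\varphi$ be a smooth invariant cut-off function on $\mathcal C$, equal to one near $\mathcal N$ and supported in the domain of $\varrho$. Extend $\Upsilon_i$ to $\mathcal C$ as

$$\varphi(L)\,P_i\,\Upsilon_i\big(s,\varrho(L),(y_b)_b\big)\,Q_i.$$

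Now (19) defines an estimator for every $L$ when $S=rI$. For general $S$, transform the data and the spaces by $\widehat\Sigma^{-1/2}$, apply (19), and transform back.

The resulting estimator has the form (4) and commutes with all linear changes of coordinates. Its risk is therefore $R_0+r^{-2}\rho_r(\Sigma^{-1/2}L)$ for an orthogonally invariant function $\rho_r$ on $\mathcal C$. On $\mathcal N$ the estimator is that of Theorem 2.2, so $\rho_r=r^2(R^\flat-R_0)$ there.

The left side of (17) remains exact with $A=\Xi_i+s\Upsilon_i$. Choose smooth local orthonormal frames adapted to $L_i$, and differentiate at most twice with respect to $L$ under the expectation. The polynomial bounds used in the proof of Lemma 4.1 hold for these derivatives as well. Hence $\rho_r+V\to0$ in $C^2(\mathcal C)$.

*Step 4: conclusion.* At a point of $\mathcal N$, the gradient of $\rho_r+V$ is fixed by every sign change of the adapted coordinates. No non-zero vector of the tangent space $\bigoplus_i\operatorname{Hom}(L_i,L_i^\perp)$ has this property, so the gradient vanishes. Taylor's formula along a shortest geodesic from $\mathcal N$ to $L$, together with (18), gives

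$$\rho_r(L)\le r^2(R^\flat-R_0)-\{c_0-o(1)\}\operatorname{dist}(L,\mathcal N)^2,$$

uniformly on $\mathcal C$. For large $r$, the risk is thus at most $R^\flat$ everywhere. Theorem 2.2(b) gives the reverse inequality for $R^*$. ∎

## References

[1] Andersson, S.A., Marden, J.I. and Perlman, M.D. (1993). Totally ordered multivariate linear models. *Sankhyā A* **55** 370–394.

[2] Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

[3] Eaton, M.L. (1989). *Group Invariance Applications in Statistics.* Hayward, CA: IMS.

[4] Filipiak, K. and von Rosen, D. (2012). On MLEs in an extended multivariate linear growth curve model. *Metrika* **75** 1069–1092.

[5] Gill, R.D. and Levit, B.Ya. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[6] Grizzle, J.E. and Allen, D.M. (1969). Analysis of growth and dose response curves. *Biometrics* **25** 357–381.

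[7] Hu, J., Yan, G. and You, J. (2011). Estimation for an additive growth curve model with orthogonal design matrices. *Bernoulli* **17** 1400–1419.

[8] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

[9] Kariya, T. (1989). Equivariant estimation in a model with an ancillary statistic. *Ann. Statist.* **17** 920–928.

[10] Kariya, T., Konno, Y. and Strawderman, W.E. (1996). Double shrinkage estimators in the GMANOVA model. *J. Multivariate Anal.* **56** 245–258.

[11] Khatri, C.G. (1966). A note on a MANOVA model applied to problems in growth curve. *Ann. Inst. Statist. Math.* **18** 75–86.

[12] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[13] Kubokawa, T., Saleh, A.K.Md.E. and Morita, K. (1992). Improving on MLE of coefficient matrix in a growth curve model. *J. Statist. Plann. Inference* **31** 169–177.

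[14] Landsman, Z.M. and Levit, B.Ya. (1990). Second-order asymptotic minimax estimation in the presence of a nuisance parameter. *Problems Inform. Transmission* **26** 226–244.

[15] Levit, B.Ya. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* **25** 561–576.

[16] Levit, B.Ya. (1986). Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory Probab. Appl.* **30** 333–363.

[17] von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15** 97–109.

[18] Potthoff, R.F. and Roy, S.N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. *Biometrika* **51** 313–326.

[19] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[20] Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

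[21] Tan, M. (1991). Improved estimators for the GMANOVA problem with application to Monte Carlo simulation. *J. Multivariate Anal.* **38** 262–274.

[22] Verbyla, A.P. and Venables, W.N. (1988). An extension of the growth curve model. *Biometrika* **75** 129–138.
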